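# Sharp Identification and Efficient Estimation of Joint Potential Outcome Distributions from a Single Study, Beyond Binary Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Average treatment effects say little about how a unit's treated and untreated outcomes are related. Shahn and Madigan (2025) estimated their joint distribution from one study, using a discrete covariate $S$ that is independent of $Y(1)$ given $Y(0)$ and other covariates. Their main theorem requires a binary outcome, a rank condition, and parametric transition probabilities. We determine what the independence assumption yields without these restrictions. For any real outcome, we obtain sharp bounds on the joint distribution function. When $S$ is binary and has a monotone likelihood ratio in the untreated outcome, each bound reduces to an explicit maximization over two numbers at each covariate value. This formula leads to a Neyman-orthogonal, semiparametrically efficient estimator for continuous outcomes. For binary outcomes, we remove the parametric model. We also show that the original influence function is not efficient in general, and give one that is. In an exactly solvable example, a binary $S$ shrinks the Fréchet–Hoeffding interval for a continuous outcome as far as a single point.

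## 1 Introduction

Questions about who is helped or harmed by a treatment concern the joint distribution of the potential outcomes $Y(0)$ and $Y(1)$. Randomization reveals only its two margins. Wu and Mao (2025) recovered the joint distribution of a categorical outcome from several trials that share the conditional law of $Y(1)$ given $Y(0)$. Shahn and Madigan (2025) observed that the levels of a baseline covariate $S$ can stand in for the trials. Their main result, their Theorem 2, is an orthogonal estimator for a binary outcome whose transition probabilities are linear in known functions of further covariates. Both papers solve a linear system, and nonparametric identification needs at least as many levels of $S$ as outcome values. This excludes continuous outcomes.

Here we keep the conditional independence assumption and improve that theorem in three respects.

1. **General outcomes, no rank condition.** Theorem 1 gives sharp bounds for any real outcome and any finite $S$. For binary $S$, under an ordering condition on the control arm, the bounds have an explicit form. The same formula returns the point-identified value when the rank condition holds.
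2. **Efficiency, with or without a parametric model.** Theorem 2 attains the efficiency bound for binary outcomes, with parametric or unrestricted transition probabilities. In the model of Shahn and Madigan, its variance is never larger than theirs and can be strictly smaller.
3. **Efficient estimation for continuous outcomes.** Theorem 3 gives the efficient influence function (EIF) of the explicit bounds and an orthogonal estimator that attains it.

The explicit formula and Theorem 3 are the principal contributions.

For continuous outcomes, the usual benchmark is the Fréchet–Hoeffding bounds (Heckman et al., 1997) and their covariate-adjusted versions (Ji et al., 2023; Sun and Zhang, 2026). Chaoge et al. (2026) narrow such bounds through monotonicity or copula restrictions. Our use of inverse probability weighting on a dual solution follows Ji et al. The weights in Theorem 2 apply the theory of conditional moment restrictions (Chamberlain, 1987; Ai and Chen, 2012); Dong et al. (2025) give an instrumental variable analogue.

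Our identification argument starts from the link between garbling and martingales (Blackwell, 1953; Strassen, 1965). D'Haultfœuille et al. (2022) use Strassen's theorem in a different data combination problem. Theorem 1(a) is a form of martingale transport duality (Beiglböck et al., 2013). The potential functions used to prove Theorem 1(b) also come from that literature (Beiglböck and Juillet, 2016; Hobson and Norgilas, 2019).

Section 2 sets out the assumptions. Sections 3 and 4 treat identification and estimation. Sections 5 and 6 discuss checking and relaxing the independence assumption, and Section 7 works through an example. Proofs of the theorems are in the Appendix.

## 2 Notation, Setup, and Assumptions

The data are $n$ independent copies of $O=(V,S,A,Y)$. Treatment $A$ is binary, $Y$ is real, $S$ takes values in a finite set $\mathcal S$, and $V$ is a covariate vector. Put $X=(S,V)$. Throughout, $Y=Y(A)$, $(Y(0),Y(1))\perp\!\!\!\perp A\mid X$, and $\pi_a(X)=\mathbb P(A=a\mid X)$ is bounded away from zero. The laws of $(X,Y(0))$ and $(X,Y(1))$ are then identified.

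Our only restriction on the dependence between the potential outcomes is Assumption 4 of Shahn and Madigan.

**Assumption 1.** $Y(1)\perp\!\!\!\perp S\mid Y(0),V$.

A law of $(X,Y(0),Y(1))$ is *compatible* if it satisfies Assumption 1 and has the two identified margins. Any compatible law reproduces the observed data once $A$ is drawn with probabilities $\pi_a(X)$.

For Borel sets $B_0,B_1$, let $I_a=\mathbf 1\{Y(a)\in B_a\}$. The estimand is
$$\theta=\mathbb P\{Y(0)\in B_0,\ Y(1)\notin B_1\}=E[I_0(1-I_1)].$$
If $B_0=B_1$ is the set of good outcomes, $\theta$ is the proportion for whom treatment turns a good outcome into a bad one. If $B_0=(-\infty,y_0]$ and $B_1=(y_1,\infty)$, it is the joint distribution function.

Define the identified probability vectors
$$\ell_a(y,v)=\big(\mathbb P(S=s\mid Y(a)=y,V=v)\big)_{s\in\mathcal S},\qquad L_a=\ell_a(Y(a),V).$$
For $z\in\mathbb R^{\mathcal S}$ and a probability vector $l$, write $z[l]=\sum_s z(s)l(s)$. When $\mathcal S=\{0,1\}$, we identify $l$ with the number $l(1)$.

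The explicit formula will be sharp under either of the next two assumptions.

**Assumption 2 (ordering).** $\mathcal S=\{0,1\}$, and for almost every $v$ there is $c(v)\in[0,1]$ such that, given $V=v$, we have $L_0\le c(v)$ when $I_0=1$ and $L_0\ge c(v)$ when $I_0=0$.

**Assumption 3 (span).** For almost every $v$, some $z$ satisfies $z[L_0]=I_0$ almost surely given $V=v$.

Up to relabeling $S$, Assumption 2 holds for every half-line $B_0$ if the conditional likelihood ratio of $Y(0)$ between the two levels of $S$ is monotone. Location shifts of a log-concave density are an example. No ordering is asked of $Y(1)$ or $B_1$. Assumption 3 holds for categorical outcomes when the rank condition of Wu and Mao holds given $V$.

## 3 Identification

Assumption 1 says that the law of $S$ given $(Y(0),Y(1),V)$ is $L_0$. Take any law of $(V,Y(0),Y(1))$ with the correct $(V,Y(a))$ margins, and draw $S$ from $L_0$. The resulting $(X,Y(0))$ margin is automatically correct. The $(X,Y(1))$ margin is correct exactly when
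$$E[L_0\mid Y(1),V]=L_1. \tag{1}$$
Compatible laws are therefore the couplings that satisfy the martingale condition (1).

Let $\mathcal C$ be the set of functions $u(l,v)=\max_j z_{j,v}[l]$, where the maximum is over finitely many bounded measurable maps $v\mapsto z_{j,v}$. Define
$$\theta_L(B_0,B_1)=\sup_{u,w\in\mathcal C}E\Big[I_1u(L_1,V)+(1-I_1)w(L_1,V)-\max\{u(L_0,V),\,w(L_0,V)-I_0\}\Big], \tag{2}$$
and
$$H_v(z)=E\big[(z[L_1]-I_1)^+-(z[L_0]-I_0)^+\mid V=v\big],\qquad T(v)=\sup_{z\in\mathbb R^{\mathcal S}}H_v(z). \tag{3}$$
Each term involves only one potential outcome, so these quantities are identified. We abbreviate $\theta_L=\theta_L(B_0,B_1)$.

**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) The set of values of $\theta$ over compatible laws is*
$$\big[\theta_L(B_0,B_1),\ \ \mathbb P\{Y(0)\in B_0\}-\theta_L(B_0,B_1^c)\big].$$

*(b) We always have $\theta_L\ge E[T(V)]$. Under Assumption 2 or Assumption 3,*
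$$\theta_L=E[T(V)].$$
*Under Assumption 3, the interval in (a) is a single point.*

*Proof.* See Appendix.

Because $B_1$ is arbitrary, part (b) gives both endpoints. It also shows what Assumption 1 contributes. For $z\in[0,1]^{\mathcal S}$ we have $H_v(z)=E[z(S)(I_0-I_1)\mid V=v]$, and maximizing over this cube gives the Fréchet–Hoeffding bound adjusted for $X$. Assumption 1 allows $z$ to leave the cube. Under Assumption 2 or 3, nothing further can be gained from it.

## 4 Estimation

We write each estimand $\vartheta$ as $E[f_1(X,Y(1))-f_0(X,Y(0))]$ for suitable functions $f_a$. Let $\mu_a(X)=E[f_a(X,Y(a))\mid X]$ and $\eta=(f_0,f_1,\mu_0,\mu_1,\pi)$, and define
$$\psi(O;\eta)=\sum_{a=0}^1(2a-1)\left[\mu_a(X)+\frac{\mathbf 1\{A=a\}}{\pi_a(X)}\{f_a(X,Y)-\mu_a(X)\}\right]. \tag{4}$$

The estimator $\hat\vartheta$ is the cross-fitted average of $\psi(O_i;\hat\eta)$ over a fixed number of equal folds (Chernozhukov et al., 2018). We write $\|\cdot\|$ for the $L^2$ norm. Norms and expectations of fitted functions hold the training data fixed. We assume that $\hat\pi_a$ is bounded away from zero and that $\|\hat\pi-\pi\|=o_p(1)$. The goal is
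$$\sqrt n(\hat\vartheta-\vartheta)=\frac1{\sqrt n}\sum_{i=1}^n\{\psi(O_i;\eta)-\vartheta\}+o_p(1)\ \xrightarrow{d}\ N\big(0,\operatorname{Var}\psi(O;\eta)\big). \tag{5}$$

### 4.1 Binary Outcomes

Let $Y$ be binary, with any finite $\mathcal S$. For a known function $W$ of $V$ and a bounded basis $b(V)$, suppose
$$g=\mathbb P(Y(1)=1\mid Y(0)=0,V)=\beta(W)^\top b(V),$$
$$h=\mathbb P(Y(1)=1\mid Y(0)=1,V)=\lambda(W)^\top b(V),$$
where $\xi=(\beta,\lambda)$ is an unknown bounded function. Constant $W$ gives the model of Shahn and Madigan. Taking $W=V$ and $b=1$ leaves $g$ and $h$ unrestricted.

Put $q=\mathbb P(Y(0)=1\mid X)$ and $Z=((1-q)b^\top,qb^\top)^\top$. Assumption 1 gives $r:=\mathbb P(Y(1)=1\mid X)=Z^\top\xi(W)$. Define
$$R=\frac{A(Y-r)}{\pi_1}-(h-g)\frac{(1-A)(Y-q)}{\pi_0},\qquad \sigma^2=\frac{r(1-r)}{\pi_1}+(h-g)^2\frac{q(1-q)}{\pi_0},$$
and $J=E[ZZ^\top/\sigma^2\mid W]$. With $d=(0^\top,qb^\top)^\top$ and $\gamma=h(h-g)q(1-q)/\pi_0$, set
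$$\zeta=J^{-1}E[d-Z\gamma/\sigma^2\mid W],\qquad z=(\gamma+Z^\top\zeta)/\sigma^2. \tag{6}$$

We consider two estimands.

- For $\theta=\mathbb P\{Y(0)=Y(1)=1\}$, take $f_1=zy$ and $f_0=(z-y)\{g(1-y)+hy\}$. If $b$ contains an intercept, the other cells follow by recoding.
- For $\xi$, when $W$ is constant, instead take $z=J^{-1}Z/\sigma^2$, $f_1=\xi+zy$ and $f_0=z\{g(1-y)+hy\}$.

In both cases $f_a$ and $\mu_a$ are explicit functions of $(\xi,q,z)$. We substitute estimates $(\hat\xi(W),\hat q(X),\hat z(X))$ into them.

**Theorem 2.** *Suppose Assumption 1 holds, $g,h,q$ are bounded away from $0$ and $1$, and the eigenvalues of $E[ZZ^\top\mid W]$ are bounded away from zero. For each estimand, (4) is Neyman-orthogonal and $\psi-\vartheta$ is the EIF. Explicitly,*
$$\mathrm{EIF}_\theta=hq-\theta+h\,\frac{(1-A)(Y-q)}{\pi_0}+\frac{\gamma+Z^\top\zeta}{\sigma^2}R,\qquad \mathrm{EIF}_\xi=J^{-1}\frac{ZR}{\sigma^2}.$$
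*If $(\hat\xi,\hat q,\hat z)$ are uniformly bounded and consistent in $L^2$, and*
$$\|\hat z-z\|\,\|\hat\xi-\xi\|+\|\hat\pi-\pi\|\big(\|\hat q-q\|+\|\hat\xi-\xi\|\big)=o_p(n^{-1/2}),$$
*then (5) holds.*

*Proof.* See Appendix.

In this notation, the influence function of Shahn and Madigan is $E[ZZ^\top]^{-1}ZR$. It is a valid gradient, so its variance equals $J^{-1}$ plus the variance of its difference from $\mathrm{EIF}_\xi$. The difference vanishes only if $E[ZZ^\top]J^{-1}Z=\sigma^2Z$ almost surely.

This condition can fail even without covariates. If $q$ takes three distinct values, it requires a $2\times2$ matrix to have three pairwise independent eigenvectors, which forces $\sigma^2$ to be constant. The efficiency claim in their Theorem 2 therefore does not hold in general.

### 4.2 Continuous Outcomes

We now estimate $\theta_L$ when $\mathcal S=\{0,1\}$. Define
$$D_v(x)=E[(x-L_0)^+-(x-L_1)^+\mid V=v],$$
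which is nonnegative by (1). For a chosen $\delta>0$, let $\mathcal Z$ be the triangle
$$\mathcal Z=\{z:\ z(0)\ge1,\ z(1)\le0,\ z(0)-z(1)\le4/\delta\}.$$
Let $\mathcal M_v$ be the set of maximizers of $H_v$ on $\mathcal Z$. For a measurable selection $z_v\in\mathcal M_v$, set
$$f_a(s,v,y)=\{z_v(s)-\mathbf 1_{B_a}(y)\}\ \mathbf 1\big\{z_v[\ell_a(y,v)]>\mathbf 1_{B_a}(y)\big\}. \tag{7}$$

**Assumption 4 (regularity).** $B_0=(-\infty,y_0]$, and the following hold for almost every $v$.

1. The function $\ell_0(\cdot,v)$ is strictly increasing on an interval containing $y_0$ and carrying the law of $Y(0)$ given $v$. Thus Assumption 2 holds with $c(v)=\ell_0(y_0,v)$.
2. The conditional densities of $L_0$ and $L_1$ exist and are bounded by a constant $M$, and $D_v(c(v))\ge\delta$.
3. For a measurable $\kappa(v)\in(0,1]$, we have $T(v)-H_v(z)\ge\kappa(v)\operatorname{dist}(z,\mathcal M_v)^2$ on $\mathcal Z$. All elements of $\mathcal M_v$ give the same functions (7) almost surely.

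Part 3 holds, for instance, if the maximizer is unique and has a negative definite Hessian. We do not need $\kappa$ to be bounded away from zero.

To fit (4), estimate the laws of $S$ given $V$ and of $Y$ given $(A,S,V)$. These estimates determine $\hat\ell_a$ and $\hat H_v$. Maximize $\hat H_v$ over $\mathcal Z$ to obtain $\hat z_v$, and form $\hat f_a$ from (7). Then integrate $\hat f_a$ against the fitted outcome law to obtain $\hat\mu_a$.

Let $\varepsilon(v)\le1$ be the largest of the following errors at $V=v$: the total variation errors of these fitted laws, and the essential suprema of $|\hat\ell_a(\cdot,v)-\ell_a(\cdot,v)|$ for $a=0,1$.

**Theorem 3.** *Suppose Assumptions 1 and 4 hold, and take $\vartheta=\theta_L$ with $f_a$ as in (7).*

*(a) The score (4) is Neyman-orthogonal: its bias is $o(t)$ along any path of fitted laws on which $\varepsilon$ and $\hat\pi-\pi$ are uniformly $O(t)$.*

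*(b) Conclusion (5) holds if*
$$E\min\{\varepsilon(V),\ \varepsilon(V)^2/\kappa(V)\}+\|\hat\pi-\pi\|\,\|\varepsilon\|=o_p(n^{-1/2}).$$

*(c) Suppose also that, under some compatible law, the conditional law of $(Y(0),Y(1))$ given $V$ dominates the product of its margins. Then $\psi-\theta_L$ is the EIF of $\theta_L$ in the model defined by Assumption 1 and part 1 of Assumption 4.*

*Proof.* See Appendix.

If $\kappa$ is bounded below, errors of order $o_p(n^{-1/4})$ suffice in (b). For the upper endpoint, apply the theorem with $B_1^c$ and subtract the result from the augmented inverse probability weighted estimator of $\mathbb P\{Y(0)\in B_0\}$. If the conditions hold for both endpoints, one-sided Wald limits at level $97.5\%$ cover the whole identified interval with asymptotic probability at least $95\%$.

## 5 Assessment of the Assumptions

By (1) and the conditional Strassen theorem stated in the Appendix, a compatible law exists exactly when $L_1$ is below $L_0$ in convex order given $V$. For binary $S$, this means $D_v(x)\ge0$ for all $x$ and almost every $v$. These inequalities exhaust the observable content of Assumption 1. Assumptions 2 and 3 concern only the identified law of $(X,Y(0))$.

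The function $D_v$ also controls the width of the bounds. Suppose Assumptions 1 and 2 hold and $L_0$ has conditional density at most $M$. Put $\tilde I=\mathbf 1\{L_1\le c(V)\}$. By (1),
$$D_v(c(v))=E\big[|L_0-c(v)|\,\mathbf 1\{I_0\ne\tilde I\}\mid V=v\big]\ \ge\ \frac{\mathbb P(I_0\ne\tilde I\mid V=v)^2}{4M}.$$
Hence $\theta$ lies within $2E\sqrt{MD_V(c(V))}$ of the identified quantity $E[\tilde I(1-I_1)]$. In particular, $\theta$ is point identified if $D_V(c(V))=0$. This last case reflects the known fact that a martingale coupling cannot cross a zero of $D_v$ (see Hobson and Norgilas, 2019).

## 6 Sensitivity Analysis

Formula (3) remains useful when Assumption 1 fails. For binary $S$, let $L^*=\mathbb P(S=1\mid Y(0),Y(1),V)$, and measure the violation by $\Delta(v)=E[|L^*-L_0|\mid V=v]$. We have
$$(z[L^*]-I_1)^+\le(z[L_0]-I_0)^++(z[L^*]-z[L_0])^++I_0(1-I_1).$$
Also $L_1=E[L^*\mid Y(1),V]$ and $E[L^*-L_0\mid V]=0$. Jensen's inequality then gives
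$$\theta\ \ge\ E\Big[\sup_z\big\{H_V(z)-\tfrac12|z(0)-z(1)|\,\Delta(V)\big\}\Big].$$
A postulated violation thus enters as a penalty on the slope of $z$. We do not claim that this bound is sharp when $\Delta>0$.

## 7 Worked Example

There are no covariates $V$. Let $Y(0)$ be uniform on $[0,1]$, with $\mathbb P(S=1\mid Y(0)=y)=\frac12+\alpha(y-\frac12)$ for some $\alpha\in(0,1]$. Independently of $(S,Y(0))$, let $Y(1)$ equal $Y(0)$ with probability $\rho\in(0,1]$, and let it be a fresh uniform draw otherwise. Assumption 1 holds, and $L_1=\frac12+\alpha\rho(Y(1)-\frac12)$.

For $\theta=\mathbb P\{Y(0)\le\frac12<Y(1)\}$, the Appendix shows that the sharp interval is
$$\left[\frac12-\sqrt{\frac{1+\rho}8},\ \ \sqrt{\frac{1-\rho}8}\right]. \tag{8}$$
It does not depend on $\alpha$. By contrast, the $S$-adjusted Fréchet–Hoeffding interval is $[\alpha(1-\rho)/8,\ \frac12-\alpha(1+\rho)/8]$, which tends to $[0,\frac12]$ as $\alpha\to0$. For $\alpha=\frac12$, the two intervals compare as follows.

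| $\rho$ | True $\theta$ | Adjusted Fréchet–Hoeffding | Theorem 1 |
|---|---|---|---|
| 0.5 | 0.125 | [0.031, 0.406] | [0.067, 0.250] |
| 0.9 | 0.025 | [0.006, 0.381] | [0.013, 0.112] |
| 1 | 0 | [0, 0.375] | {0} |

For $\rho<1$, Assumption 4 and the condition in Theorem 3(c) hold for both endpoints, with $\delta=D(\frac12)=\alpha(1-\rho)/8$.

Without a positive lower bound on $D_v(c(v))$, uniform root-$n$ estimation is impossible. Take $\alpha=\pi_1=\frac12$, and compare $\rho=1$ with $\rho=1-n^{-1/2}$. The observed laws differ only in $\mathbb P(S=1\mid Y,A=1)$, which stays in $[\frac14,\frac34]$ and moves by at most $n^{-1/2}/4$. The Kullback–Leibler divergence between the two samples is therefore at most $1/6$. Yet the upper endpoints differ by $n^{-1/4}/\sqrt8$. By Le Cam's two-point argument, no estimator of the upper endpoint has error $o_p(n^{-1/4})$ under both.

## 8 Discussion and Future Work

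The assumption of Wu and Mao and of Shahn and Madigan is informative well beyond categorical outcomes. A single binary covariate can give narrow, explicit and efficiently estimable bounds for a continuous outcome.

Some questions remain. When $S$ has three or more levels and Assumption 3 fails, (2) is sharp, but we have not constructed an efficient estimator of it. Dichotomizing $S$ preserves Assumption 1 and gives valid bounds that may be wider. Our bounds are also sharp for one rectangle at a time. Explicit bounds for events such as $\{Y(1)<Y(0)\}$ would be a useful next step.

## References

Ai, C. and Chen, X. (2012). The semiparametric efficiency bound for models of sequential moment restrictions containing unknown functions. *J. Econometrics* 170, 442–457.

Beiglböck, M., Henry-Labordère, P. and Penkner, F. (2013). Model-independent bounds for option prices: a mass transport approach. *Finance Stoch.* 17, 477–501.

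Beiglböck, M. and Juillet, N. (2016). On a problem of optimal transport under marginal martingale constraints. *Ann. Probab.* 44, 42–106.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.* 24, 265–272.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics* 34, 305–334.

Chaoge, J., Han, K., Liu, F. and Wu, P. (2026). Probabilities of causation for continuous outcomes: bounds and identification. arXiv:2605.01883.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21, C1–C68.

D'Haultfœuille, X., Gaillac, C. and Maurel, A. (2022). Partially linear models under data combination. arXiv:2204.05175.

Dong, M., Liu, L., Tang, D., Liu, G., Xu, W. and Wang, L. (2025). Average treatment effect estimation with non-binary instrumental variables. arXiv:2510.14368.

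Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci.* 39, 42–47.

Heckman, J., Smith, J. and Clements, N. (1997). Making the most out of programme evaluations and social experiments. *Rev. Econ. Stud.* 64, 487–535.

Hobson, D. and Norgilas, D. (2019). Robust bounds for the American put. *Finance Stoch.* 23, 359–395.

Ji, W., Lei, L. and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

Leskelä, L. and Vihola, M. (2017). Conditional convex orders and measurable martingale couplings. *Bernoulli* 23, 2784–2807.

Shahn, Z. and Madigan, D. (2025). Identification and estimation of joint potential outcome distributions from a single study. arXiv:2509.20506.

Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 423–439.

Sun, J. and Zhang, K. (2026). Nonparametric identification and inference for counterfactual distributions with confounding. arXiv:2602.15916.

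van der Vaart, A. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wu, P. and Mao, X. (2025). The promises of multiple experiments: identifying joint distribution of potential outcomes. arXiv:2504.20470.

## Appendix

Write $m\preceq m'$ if $\int u\,dm\le\int u\,dm'$ for all convex $u$. We use three published results.

- **Strassen's theorem.** For compactly supported probability measures on a Euclidean space, $m\preceq m'$ if and only if a mean-preserving Markov kernel carries $m$ to $m'$. If $m$ and $m'$ depend measurably on a parameter, the kernel can be chosen measurably too (Leskelä and Vihola, 2017, Theorem 1.3).
- **The minimax theorem.** Suppose a real function is affine and continuous in its first argument on a compact convex set, and affine in its second argument on a convex set. Then the minimum over the first and the supremum over the second commute (Fan, 1953).
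- **Characterization of the EIF.** A gradient that lies in the closed linear span of the scores is the EIF (van der Vaart, 1998, Section 25.3).

### Proof of Theorem 1

#### Part (a)

Let $\mathcal K$ be the set of functions $k=k(Y(0),V)$ with values in $[0,1]$. It is convex and weakly compact in $L^2$. Call $k$ *admissible* if, for all $u\in\mathcal C$,
$$E[I_1u(L_1,V)]\le E[k\,u(L_0,V)],\qquad E[(1-I_1)u(L_1,V)]\le E[(1-k)u(L_0,V)]. \tag{A1}$$
Under any compatible law, $k=\mathbb P(I_1=1\mid Y(0),V)$ is admissible, by (1) and Jensen's inequality.

Conversely, let $k$ be admissible, and draw $I'\sim\text{Bernoulli}(k)$ given $(Y(0),V)$. Functions of $v$ alone in (A1) show that $(V,I')$ and $(V,I_1)$ have the same law. Next take $u(l,v)=\mathbf 1_F(v)u_0(l)$, where $F$ is measurable and $u_0$ is a finite maximum of linear functions with rational coefficients. This gives, for almost every $(v,i)$,
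$$\operatorname{Law}(L_1\mid V=v,I_1=i)\ \preceq\ \operatorname{Law}(L_0\mid V=v,I'=i).$$

Now draw $(V,Y(1))$ from its identified law. Apply the Strassen kernel indexed by $(V,I_1)$ to $L_1$, obtaining $l$. Draw $Y(0)$ from its conditional law given $(V,I',L_0)$, evaluated at $(V,I_1,l)$. Then $(V,I_1,Y(0))$ has the law of $(V,I',Y(0))$, we have $\ell_0(Y(0),V)=l$, and (1) holds. So $k$ arises from a compatible law.

The smallest compatible value of $\theta$ is thus the minimum of $E[I_0(1-k)]$ over admissible $k$. It is attained, since the admissible set is nonempty and weakly closed. Put
$$\Phi(k;u,w)=E[I_1u(L_1,V)+(1-I_1)w(L_1,V)]-E[k\,u(L_0,V)+(1-k)\{w(L_0,V)-I_0\}].$$
Since $\mathcal C$ is a convex cone, $\sup_{u,w}\Phi$ equals $E[I_0(1-k)]$ for admissible $k$ and $+\infty$ otherwise. Exchanging the minimum and the supremum, and minimizing over $k$ pointwise, gives (2).

The upper endpoint follows from $\theta=E[I_0]-E[I_0I_1]$. Mixtures of couplings preserve (1), so all intermediate values are attained. ∎

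#### Part (b): validity and the span case

Work conditionally on $V=v$. For convex functions $u,w$ of $l$, let $Q(u,w)$ be the conditional mean of the integrand in (2). Under any compatible law, (1) and Jensen's inequality give
$$Q(u,w)\le E\big[I_1u(L_0)+(1-I_1)w(L_0)-\max\{u(L_0),w(L_0)-I_0\}\big]\le E[I_0(1-I_1)].$$
The choice $u=(z[\cdot]-1)^+$, $w=z[\cdot]^+$ gives $Q(u,w)=H_v(z)$. Hence $T(v)\le E[I_0(1-I_1)]$. Integrating over $v$ gives $E[T(V)]\le\theta_L$.

If $z[L_0]=I_0$, then $z[L_1]=E[I_0\mid Y(1)]\in[0,1]$. So
$$H_v(z)=E[z[L_1](1-I_1)]=E[I_0(1-I_1)]$$
under every compatible law. This proves the claims under Assumption 3.

#### Part (b): sharpness under Assumption 2

Continue to condition on $V=v$, and write $c=c(v)$. For $x'<x$, define $z_{x,x'}[l]=(x-l)/(x-x')$. We will find a number $\tau$ such that
$$\sup_{u,w}Q(u,w)\ \le\ \tau\ \le\ \sup_{x'<x}H_v(z_{x,x'}). \tag{A2}$$
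The right side is at most $T(v)$, so (A2) and (2) give $\theta_L\le E[T(V)]$. Since $T(v)\le\sup Q$, they also give
$$T(v)=\sup_{x'<x}H_v(z_{x,x'}). \tag{A3}$$

For a finite measure $m$ on $[0,1]$, let $U_m(x)=\int(x-l)^+m(dl)$. We use three elementary facts.

- $m\preceq m'$ exactly when $U_m\le U_{m'}$, with equality outside $(0,1)$.
- A convex function that vanishes on $(-\infty,0]$ and is affine on $[1,\infty)$ equals $U_m$, where $m$ is its second derivative.
- The subdifferential of $U_m$ at $c$ is the interval from $m[0,c)$ to $m[0,c]$.

Let $\nu$ be the law of $L_0$, and let $m_i=\mathbb P(L_1\in\cdot\,,\,I_1=i)$. Write $U=U_\nu$ and $U_i=U_{m_i}$. By (1), $U_0+U_1\le U$, with equality outside $(0,1)$. The affine function $\Lambda(x)=E[(x-L_0)I_0]$ satisfies $\Lambda\le U$. Assumption 2 gives $\Lambda(c)=U(c)$.

**Step 1: a line between two curves.** Consider affine functions $G$ satisfying
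$$G^-:=\Lambda+U_0-U\ \le\ G\ \le\ U-U_1=:G^+\quad\text{on }\mathbb R. \tag{A4}$$
Under the true law, $G(x)=E[(x-L_0)I_0(1-I_1)]$ is such a function. Indeed, $G(x)\le E[(x-L_0)^+(1-I_1)]$, and Jensen's inequality gives $U_1(x)\le E[(x-L_0)^+I_1]$. Adding these gives $G+U_1\le U$. Exchanging $I_1$ and $1-I_1$ gives $\Lambda-G+U_0\le U$. Call the slope of this line $\tau_0$.

A line of slope $\tau$ satisfying (A4) exists exactly when
$$\tau(x-x')\ge G^-(x)-G^+(x')\quad\text{for all }x,x'.$$
Define
$$\tau=\sup_{x'<x}\frac{G^-(x)-G^+(x')}{x-x'}\ \le\ \tau_0.$$
This $\tau$ satisfies the inequalities with $x'<x$ by definition. It satisfies those with $x'\ge x$ because $\tau_0$ does and $\tau\le\tau_0$. Fix a line $G$ of slope $\tau$ satisfying (A4).

**Step 2: the second inequality in (A2).** With $z=z_{x,x'}$, the ratio defining $\tau$ equals
$$E(z[L_1]-I_1)^+-E\big[z[L_0]^++(z[L_0]-1)^+-z[L_0]I_0\big].$$
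For real $y$ and $i\in\{0,1\}$, we have $y^++(y-1)^+-yi\ge(y-i)^+$. So the ratio is at most $H_v(z)$.

**Step 3: splitting $\nu$.** Put $F_0=\max(U_0,G)$ and $F_1=\max(U_1,\Lambda-G)$. Each of the four sums
$$U_0+U_1,\qquad U_0+\Lambda-G,\qquad G+U_1,\qquad \Lambda$$
is at most $U$, so $F_0+F_1\le U$. Outside $(0,1)$, this forces $F_i=U_i$. Hence $F_i=U_{\tilde m_i}$ for measures with $m_i\preceq\tilde m_i$ and $\tilde m_0+\tilde m_1\preceq\nu$.

Take a mean-preserving kernel from $\tilde m_0+\tilde m_1$ to $\nu$, and let $\nu_i$ be the image of $\tilde m_i$. Then
$$\nu_0+\nu_1=\nu,\qquad m_i\preceq\nu_i,\qquad U_{\nu_0}\ge G,\qquad U_{\nu_1}\ge\Lambda-G.$$
The last two inequalities sum to $U\ge\Lambda$, which is an equality at $c$. Both lines are therefore supporting lines at $c$. Consequently the numbers
$$e_0=\tau-\nu_0[0,c),\qquad e_1=E[I_0]-\tau-\nu_1[0,c)$$
satisfy $0\le e_i\le\nu_i\{c\}$. Their sum is $\mathbb P(L_0=c,I_0=1)$.

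**Step 4: the first inequality in (A2).** Ignoring null events, define
$$k=\begin{cases}(d\nu_1/d\nu)(L_0),&L_0\ne c,\\ e_1/(e_0+e_1),&L_0=c,\ I_0=1,\\ (\nu_1\{c\}-e_1)/(\nu\{c\}-e_0-e_1),&L_0=c,\ I_0=0.\end{cases}$$
Then $0\le k\le1$, $E[k\,\mathbf 1\{L_0\in\cdot\}]=\nu_1$, and $E[I_0(1-k)]=\nu_0[0,c)+e_0=\tau$. For convex $u,w$, the relations $m_i\preceq\nu_i$ give
$$E[I_1u(L_1)+(1-I_1)w(L_1)]\le E[k\,u(L_0)+(1-k)w(L_0)]\le E\max\{u(L_0),w(L_0)-I_0\}+\tau.$$
Thus $Q(u,w)\le\tau$. ∎

### A Common Expansion

Let $\bar\mu_a(X)=E[\hat f_a(X,Y(a))\mid X]$. In expectations of $f_a$ or $\hat f_a$, the argument is always $(X,Y(a))$. Conditioning on $X$ gives
$$E\psi(O;\hat\eta)-\vartheta=\big\{E[\hat f_1-\hat f_0]-\vartheta\big\}+\sum_a(2a-1)E\Big[\Big(1-\frac{\pi_a}{\hat\pi_a}\Big)(\hat\mu_a-\bar\mu_a)\Big]. \tag{A5}$$

On each fold, Chebyshev's inequality shows that the centered average of $\psi(O;\hat\eta)-\psi(O;\eta)$ is $O_p(n^{-1/2}\|\psi(\cdot;\hat\eta)-\psi(\cdot;\eta)\|)$. So (5) follows once this norm is $o_p(1)$ and (A5) is $o_p(n^{-1/2})$. Below, $C$ denotes a constant that may change between lines.

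### Proof of Theorem 2

#### EIF Properties

By (6), $E[zZ\mid W]=E[d\mid W]$. Also $\theta=E[hq]=E[d^\top\xi]$. Substituting $\mu_1=zr$ and $\mu_0=zr-hq$ in (4) gives the stated expression for $\psi-\theta$, which is bounded and has mean zero.

**(A) Scores.** Perturb the law of $X$ with a bounded score $s_X$. Perturb $q$ and $\xi$ linearly in bounded directions $\dot q(X)$ and $\dot\xi(W)$. These paths stay in the model, and $\dot r=Z^\top\dot\xi+(h-g)\dot q$. The score is
$$\mathsf s=s_X+\frac{(1-A)(Y-q)}{q(1-q)}\dot q+\frac{A(Y-r)}{r(1-r)}\dot r.$$
Scores for $\pi$ are orthogonal to $\psi$ and do not change the estimand.

**(B) Pathwise derivative.** We have $E[R\,\mathsf s\mid X]=\dot r-(h-g)\dot q=Z^\top\dot\xi$. Hence
$$E[(\psi-\theta)\mathsf s]=E[hq\,s_X]+E[h\dot q]+E[d^\top\dot\xi],$$
which is the derivative of $\theta$.

**(C) Efficiency.** Choose $s_X=hq-\theta$, $\dot\xi=\zeta$ and $\dot q=\{h-z(h-g)\}q(1-q)/\pi_0$. Since $Z^\top\zeta=z\sigma^2-\gamma$, we get $\dot r=zr(1-r)/\pi_1$. Thus $\mathsf s=\psi-\theta$, and the gradient is itself a score.

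For $\xi$, we have $z=J^{-1}Z/\sigma^2$, so $E[zZ^\top]$ is the identity and $E[zR\,\mathsf s]=\dot\xi$. For any vector $e$, the choice $s_X=0$, $\dot\xi=J^{-1}e$ and $\dot q=-e^\top z(h-g)q(1-q)/\pi_0$ gives $\mathsf s=e^\top zR$. So $zR$ is the EIF.

#### Neyman Orthogonality and Asymptotic Normality

For $\theta$,
$$E[\hat f_1-\hat f_0]-\theta=E[(d-\hat zZ)^\top(\hat\xi-\xi)]=E[(z-\hat z)Z^\top(\hat\xi-\xi)].$$
For $\xi$, the same final expression holds because $E[zZ^\top]$ is the identity. In both cases $\|\hat\mu_a-\bar\mu_a\|\le C(\|\hat q-q\|+\|\hat\xi-\xi\|)$.

So (A5) is bounded by a constant times the products in the theorem. This gives orthogonality and the required bias rate. Boundedness and consistency of the estimates give $L^2$ convergence of $\psi(\cdot;\hat\eta)$, and (5) follows. ∎

### Proof of Theorem 3

#### Two Lemmas

**Lemma 1.** *Under Assumptions 1 and 2, for almost every $v$ with $D_v(c(v))\ge\delta/2$, we have $T(v)=\max_{\mathcal Z}H_v$.*

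*Proof.* Condition on $v$. Write $H(x,x')=H_v(z_{x,x'})$ and $\omega=1/(x-x')$. Let $\bar z$ be $z_{x,x'}[L_1]$ truncated to $[0,1]$. The triangle $\mathcal Z$ corresponds to $0\le x'<x\le1$ and $\omega\le4/\delta$. The function $D$ is nonnegative, is 1-Lipschitz, and vanishes at $0$ and $1$. Hence $\delta/2\le c\le1-\delta/2$. We restrict the supremum in (A3) in three steps.

First, Assumption 2 gives
$$H=E[(1-I_1)\bar z]-\omega D(x')\quad\text{if }x\le c,$$
$$H=E[I_0]-E[I_1\bar z]-\omega D(x)\quad\text{if }x'\ge c.$$
The first expression is nondecreasing in $x$, and the second is nonincreasing in $x'$. So we may assume $x'\le c\le x$.

Second, for $x'\le0$,
$$H=\omega\big\{E[(1-I_1)(x-L_1)^+]-E[(1-I_0)(x-L_0)^+]\big\}.$$
The term in braces does not involve $x'$ and is nonnegative at $x=c$. Thus $H(c,0)\ge0$ and $H(x,x')\le\max\{H(x,0),H(c,0)\}$. Similarly, for $x\ge1$,
$$H=E[I_0-I_1]+\omega\big\{E[I_1(L_1-x')^+]-E[I_0(L_0-x')^+]\big\}.$$
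Here the term in braces is nonnegative at $x'=c$, so $H(x,x')\le\max\{H(1,x'),H(1,c)\}$. We may therefore assume $0\le x'\le c\le x\le1$.

Third, $(z[L_1]-I_1)^+\le(z[L_1]-1)^++1$ and $(z[L_0]-I_0)^+\ge(z[L_0]-1)^+$. Together with $c-x'\le1/\omega$, these give
$$H\le1-\omega D(x')\le2-\omega D(c).$$
This is negative if $\omega>4/\delta$. Since $z_{c,0}\in\mathcal Z$ and $H(c,0)\ge0$, such values of $\omega$ can be discarded. The maximum is attained because $H_v$ is continuous and $\mathcal Z$ is compact. ∎

Conditioning on $(Y(a),V)$ replaces $z_V(S)$ by $z_V[L_a]$ in (7). So Lemma 1 and Theorem 1 give $E[f_1-f_0]=\theta_L$.

**Lemma 2.** *Under Assumptions 1 and 4, there is $C=C(M,\delta)$ such that, for any fitted laws and almost every $v$,*
$$\big|E[\hat f_1-\hat f_0\mid V=v]-T(v)\big|\le C\min\{\varepsilon,\varepsilon^2/\kappa\},$$
$$E[(\hat f_a-f_a)^2\mid V=v]\le C\min\{1,\varepsilon/\kappa\}.$$

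*Proof.* Condition on $v$, and put $\hat L_a=\hat\ell_a(Y(a),v)$. Let $z=z_{x,x'}\in\mathcal Z$. The indicators of $z[\hat L_a]>I_a$ and $z[L_a]>I_a$ differ only if $L_a$ is within $\varepsilon$ of $x$ (when $I_a=0$) or of $x'$ (when $I_a=1$). That event has probability at most $4M\varepsilon$, and on it $|z[L_a]-I_a|\le4\varepsilon/\delta$. Taking $z=\hat z$ and conditioning on $Y(a)$ gives
$$\big|E[\hat f_1-\hat f_0]-H_v(\hat z)\big|\le C\varepsilon^2. \tag{A6}$$

Along a segment in $\mathcal Z$ with unit direction $e$, the function $E(z[L_a]-I_a)^+$ is Lipschitz. Its derivative is $E\big[e[L_a]\mathbf 1\{z[L_a]>I_a\}\big]$ almost everywhere. The same holds for its fitted version. The two derivatives differ by at most $C\varepsilon$, since changing the law, the factor $e[L_a]$, or the indicator each costs at most $C\varepsilon$. As $\mathcal Z$ is convex, $\hat H_v-H_v$ is $C\varepsilon$-Lipschitz on $\mathcal Z$.

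Let $z^\circ$ be a point of $\mathcal M_v$ nearest to $\hat z$. Since $\hat H_v(\hat z)\ge\hat H_v(z^\circ)$,
$$\kappa|\hat z-z^\circ|^2\le T(v)-H_v(\hat z)\le(H_v-\hat H_v)(z^\circ)-(H_v-\hat H_v)(\hat z)\le C\varepsilon|\hat z-z^\circ|.$$
Hence $|\hat z-z^\circ|\le C\min\{1,\varepsilon/\kappa\}$ and $0\le T(v)-H_v(\hat z)\le C\min\{\varepsilon,\varepsilon^2/\kappa\}$. Together with (A6) and $\varepsilon,\kappa\le1$, this proves the first claim.

By part 3 of Assumption 4, we may compute $f_a$ from $z^\circ$. The indicators in $\hat f_a$ and $f_a$ differ only if $|z^\circ[L_a]-I_a|\le|\hat z-z^\circ|+4\varepsilon/\delta$. The slope of $z^\circ$ is at least one in absolute value, so this event has probability at most $C(|\hat z-z^\circ|+\varepsilon)$. Off this event, $|\hat f_a-f_a|\le|\hat z-z^\circ|$. Both functions are bounded, and the second claim follows. ∎

#### Neyman Orthogonality and Asymptotic Normality

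Since $\hat f_a$ is bounded, $|\hat\mu_a-\bar\mu_a|\le C\varepsilon$. Equation (A5) and Lemma 2 give
$$|E\psi(O;\hat\eta)-\theta_L|\le C\,E\min\{\varepsilon,\varepsilon^2/\kappa\}+C\|\hat\pi-\pi\|\,\|\varepsilon\|.$$
If the errors are uniformly $O(t)$, the right side is $o(t)$ by dominated convergence, because $\kappa>0$. This proves (a).

Under the condition in (b), the right side is $o_p(n^{-1/2})$, and $\|\varepsilon\|=o_p(1)$. For every $\kappa_0>0$,
$$E\min\{1,\varepsilon/\kappa\}\le\mathbb P(\kappa<\kappa_0)+\|\varepsilon\|/\kappa_0.$$
Lemma 2 therefore gives $\|\hat f_a-f_a\|=o_p(1)$. It follows that $\hat\mu_a$ and $\psi(\cdot;\hat\eta)$ are consistent in $L^2$, which proves (b).

#### EIF Properties

**(A) Scores.** Start from the compatible law in (c). It factors into the law of $(V,Y(0))$, the Bernoulli$(L_0)$ law of $S$, and the law of $Y(1)$ given $(V,Y(0))$. Multiply these factors, respectively, by
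$$1+t\,s_1(V,Y(0)),\qquad 1+t(S-L_0)j(L_0,V),\qquad 1+t\,s_2(V,Y(0),Y(1)).$$
Here $s_1,j,s_2$ are bounded, $E s_1=0$, $E[s_2\mid V,Y(0)]=0$, and $j$ is uniformly Lipschitz in its first argument.

The resulting law $\mathbb P_t$ satisfies Assumption 1. It replaces $\ell_0$ by $\ell_0+t\ell_0(1-\ell_0)j(\ell_0,v)$, which is still strictly increasing in $y$ for small $|t|$. So $\mathbb P_t$ lies in the model. Its full-data score is $\mathsf s=s_1+(S-L_0)j+s_2$, and its observed-data score is $E[\mathsf s\mid O]$. We also allow bounded scores for $\pi$. These are orthogonal to $\psi$ and leave $\theta_L$ unchanged.

**(B) Pathwise derivative.** The density ratio of $\mathbb P_t$ is $1+t\mathsf s+O(t^2)$ uniformly. Viewed as a fitted law, $\mathbb P_t$ therefore has $\varepsilon=O(|t|)$ uniformly. Its value of $D_v(c(v))$ is at least $\delta-O(|t|)$.

Let $f_{a,t}$ be (7) computed under $\mathbb P_t$. Theorem 1 and Lemma 1 apply to $\mathbb P_t$ for small $|t|$. Combining them with Lemma 2 gives
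$$\theta_L(\mathbb P_t)=E\big[(f_{1,t}-f_{0,t})(1+t\mathsf s)\big]+O(t^2)=\theta_L+t\,E[(f_1-f_0)\mathsf s]+o(t).$$
Since $E[\psi\mid X,Y(0),Y(1)]=f_1-f_0$, the derivative equals $E\big[(\psi-\theta_L)E[\mathsf s\mid O]\big]$. So $\psi-\theta_L$ is a gradient.

**(C) Efficiency.** We show that the scores are dense among mean-zero square-integrable functions of $O$. Let $\chi$ be such a function, orthogonal to all the scores. Orthogonality to the scores for $\pi$ lets us write
$$\chi=\chi_X(X)+\sum_a\frac{\mathbf 1\{A=a\}}{\pi_a(X)}\chi_a(X,Y),\qquad E[\chi_a(X,Y(a))\mid X]=0.$$
Then $E\big[\{\chi_X+\chi_0(X,Y(0))+\chi_1(X,Y(1))\}\mathsf s\big]=0$ for every $\mathsf s$ in (A).

Taking $\mathsf s=s_2$ shows that
$$(1-L_0)\chi_1(0,V,Y(1))+L_0\,\chi_1(1,V,Y(1))$$
is almost surely a function of $(V,Y(0))$. By the domination condition, the same is true when $Y(0)$ and $Y(1)$ are drawn independently given $V$. For almost every $v$, Fubini's theorem then gives two distinct values of $L_0$ at which this expression is almost surely constant in $Y(1)$. Solving the two linear equations shows that $\chi_1(0,v,\cdot)$ and $\chi_1(1,v,\cdot)$ are constant. They have conditional mean zero, so $\chi_1=0$.

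Finally, $(L_0,V)$ determines $Y(0)$. The functions $s_1+(S-L_0)j$ are therefore dense among mean-zero square-integrable functions of $(X,Y(0))$. Hence $\chi_X+\chi_0=0$, and conditioning on $X$ gives $\chi_X=\chi_0=0$. Thus $\chi=0$, and the gradient $\psi-\theta_L$ is the EIF. ∎

### Calculations for Section 7

Here $B_0=B_1=(-\infty,\frac12]$ and $c=\frac12$. The first step of Lemma 1 does not use the lower bound on $D$. By that step and (A3), it suffices to take $x=\frac12+\alpha p$ and $x'=\frac12-\alpha p'$ with $p,p'\ge0$ and $p+p'>0$. Direct integration gives
$$H=\frac{N(p)+N(p')-(1-\rho)/8}{p+p'},\qquad N(p)=\begin{cases}(1/\rho-1)p^2/2,&p\le\rho/2,\\ p(1-p)/2-\rho/8,&\rho/2\le p\le1/2,\\ (1-\rho)/8,&p\ge1/2.\end{cases}$$
Let $\rho<1$, $p^*=\sqrt{(1+\rho)/8}$ and $\tau=\frac12-p^*$. The function $N(p)-\tau p$ attains its maximum $(1-\rho)/16$ only at $p^*\in(\rho/2,1/2)$. So $H\le\tau$, with equality only at $p=p'=p^*$.

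For $B_1^c$, the same formula for $H$ holds with $N(p)=p(1-p)/2$ for $p\le\frac12$ and $N(p)=\frac18$ otherwise. The same argument applies with $p^*=\sqrt{(1-\rho)/8}$. When $\rho=1$, the two suprema are $0$ and $\frac12$ directly. This proves (8).

For $\rho<1$, the first step of Lemma 1 also bounds $H$ at any point with $x<c$ or $x'>c$ by a value with $p=0$ or $p'=0$. So each maximizer is unique in $\mathcal Z$. Near it,
$$\tau-H=\frac{(p-p^*)^2+(p'-p^*)^2}{2(p+p')}.$$
Compactness of $\mathcal Z$ then gives part 3 of Assumption 4. Parts 1 and 2 hold with $M=1/(\alpha\rho)$. The independent component of the mixture gives the domination condition in Theorem 3(c).
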